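\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ot}{\otimes}

\begin{document}

\title{Explicit regular LDPC codes of large fixed degree\\
with logarithmic girth and lossless expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For fixed degrees $8\le c\le d\le c^2$ and infinitely many lengths $N$, we
construct $(c,d)$-regular low density parity check codes of logarithmic girth,
deterministically and in time $\cO(N\log N)$. Every set of bits up to a constant
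fraction of all bits has at least $c-\Delta$ neighbours per member, and every
such set of checks has at least $d-\Delta$, where
$\Delta=\cO((cd)^{1/3}\log(cd))$. For a fixed rate and sufficiently large
degrees the graphs are therefore two-sided lossless expanders, and the codes
have linear minimum distance. To our knowledge, no earlier explicit family of
positive rate and bounded degree was known to combine linear distance with
unbounded girth. The proof counts the coefficients of power series and uses no
eigenvalue estimate. The degrees it needs are far too large for practical use.
\end{abstract}
\maketitle

\section{Introduction}

The theory of low density parity check (LDPC) codes rests on two properties of
sparse random graphs \cite{Ga}. Such graphs look locally like trees, which makes
it possible to follow an iterative decoder exactly \cite{RU}. Their small sets
of bits also have many neighbouring checks, which excludes codewords of low
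weight and allows the last few errors to be corrected \cite{SS}.

A randomly drawn code of length $N$ lacks the second property with a probability
that is only polynomially small, and at low noise these exceptional codes
dominate the average block error probability \cite{Ga,MB}. Van Mourik and
Kabashima \cite{vMK} traced this effect to small sub-graphs, the \emph{dangerous
diagrams}, and compared two remedies. One can remove the short loops from the
graph. This can be done efficiently, but it only guarantees the absence of
diagrams of sub-linear size. Alternatively, one can try to remove the diagrams
themselves up to a size proportional to $N$, as Gallager's expurgation demands.
They found this impractical, because there are too many diagrams to search for.

Deterministic constructions have remained divided in the same way. Some have no
short loops, but no linear bound on their minimum distance is known. Others have
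linear distance, but contain loops of bounded length.

The aim of this paper is to carry out both expurgations at once, without
randomness. For every rational design rate and all sufficiently large degrees
compatible with it, we give explicit regular codes whose shortest loop has
logarithmic length, and which contain no dangerous diagram up to a linear size.
Their graphs are lossless expanders from both sides. Diagrams are never searched
for. Instead, we attach a power series to every bit, and show that a small
dangerous diagram would force one of them to vanish to a higher order than its
degree allows.

The remaining sections are arranged in this way:\newline
-Section \ref{sec:dis} fixes the terminology, reviews earlier work and states
the theorem.\newline
-Section \ref{sec:rep} defines the codes, bounds their loops, and represents
bits as lines and checks as points.\newline
-Section \ref{sec:dia} excludes the dangerous diagrams.\newline
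-Section \ref{sec:alg} gives the algorithm and the consequences for the error
probability.\newline
-Section \ref{sec:con} summarises the result and its limits.\newline
-Appendices \ref{sec:appA} and \ref{sec:appB} prove two lemmas, on the choice of
labels and on degrees of polynomials.

\section{LDPC codes, loops and dangerous diagrams\label{sec:dis}}

A regular $(c,d,N)$ code is given by a bipartite graph with $N$ bits of degree
$c$ and $L=cN/d$ checks of degree $d$. Its codewords are the sets of bits that
meet every check an even number of times, and its rate is at least $1-c/d$. As
in \cite{vMK}, a \emph{loop} of length $\ell$ is a cycle through $\ell$ bits and
$\ell$ checks. The girth is thus twice the length of the shortest loop. Counting
the bits in a tree shows that, for $c,d\ge3$, there is always a loop with
\begin{equation}
\ell\le 2\log_{(c-1)(d-1)}N+2. \label{moore}
\end{equation}

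A \emph{diagram} consists of a set $S$ of bits and the set $\cE(S)$ of checks
linked to it. The set $S$ can be a codeword only if each of its bits shares all
$c$ of its checks with other bits of $S$. We exclude a much wider class of
diagrams. Call a non-empty set $S$ of bits \emph{$\Delta$-dangerous} if each of
its bits shares more than $\Delta$ of its checks with other bits of $S$.
Dangerous sets of checks are defined in the same way, with the two sides
exchanged. If $S$ has no $\Delta$-dangerous subset, we can delete its bits one
at a time so that each deletion removes at least $c-\Delta$ checks from
$\cE(S)$. Hence
\begin{equation}
|\cE(S)|\ge(c-\Delta)|S|. \label{peel}
\end{equation}
Graphs that satisfy (\ref{peel}) for all $|S|\le\delta N$, with $\Delta/c$
arbitrarily small and $\delta>0$ independent of $N$, are called \emph{lossless
expanders}. They are \emph{two-sided} if the same holds for sets of checks.

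Deterministic codes of logarithmic girth go back to Gallager \cite{Ga} and
Margulis \cite{Ma}, and were later built from Ramanujan graphs \cite{RV}. The
distance that follows from the girth \cite{Ta} is a power of $N$ smaller than
one, and some of these codes do have words of low weight \cite{MP}. Eigenvalues
do not close the gap. They certify about $c/2$ neighbours per bit in a regular
Ramanujan graph \cite{Ka}, which is just too few to exclude a codeword. This
limit is attained by Ramanujan graphs \cite{KK}, and also by nearly Ramanujan
graphs of logarithmic girth \cite{MM}.

Explicit LDPC codes of linear distance were found by Sipser and Spielman
\cite{SS}. They were followed by explicit unique-neighbour expanders
\cite{AC,AD,KRS,HMMP} and one-sided lossless expanders \cite{CRVW,Go,CRT}. The
work closest to ours is that of Hsieh, Lubotzky, Mohanty, Reiner and Zhang
\cite{HLMRZ}, who gave the first explicit two-sided lossless expanders of
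constant degree (see also \cite{AIRT}). All these constructions insert many
copies of a fixed small graph or code into a large spectral expander. The loops
of the small graph survive, so the girth is bounded. Passing to a large cover
can remove them, but the distance bound inherited from the original graph is
then a vanishing fraction of the length. Lossless expanders have also been
obtained by the polynomial method \cite{GUV,KT}, with degrees that grow with
$N$. Randomised sampling with a negligible probability of failure is treated in
\cite{AK}.

Our result is the following.

\begin{theorem}\label{thm}
Fix integers $8\le c\le d\le c^2$, and put
\[
\Delta=63\,(cd)^{1/3}\log_2(cd),\qquad \delta=2^{-17}c^{-3}d^{-4}.
\]
There is a deterministic algorithm that, given $n\ge2$, outputs a connected
regular $(c,d,N)$ graph without multiple links in $\cO(N\log N)$ operations,
where the implied constant depends on $c$ and $d$. The lengths $N=N_n$ tend to
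infinity and satisfy $N_n\le N_{n+1}\le(cd)^8N_n$. Moreover:
\begin{enumerate}
\item[(a)] every loop has length at least $\frac1{16}\log_{cd}N$;
\item[(b)] no set of at most $\delta N$ bits is $\Delta$-dangerous, so every
such set $S$ has at least $(c-\Delta)|S|$ neighbours;
\item[(c)] no set of at most $\delta L$ checks is $\Delta$-dangerous, so every
such set $T$ has at least $(d-\Delta)|T|$ neighbours.
\end{enumerate}
\end{theorem}

By (\ref{moore}), part (a) is optimal up to an absolute constant factor. Parts
(b) and (c) say something only when $\Delta<c$ and $\Delta<d$ respectively. For
a fixed ratio $d/c$ we have $\Delta=\cO(c^{2/3}\log c)$, so the expansion is
lossless for large $c$. The case $c=d$ gives, for every large $d$, explicit
$d$-regular graphs of logarithmic girth in which all sets up to a linear size
expand by a factor $d-\cO(d^{2/3}\log d)$. As in \cite{CRVW,HLMRZ}, the
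algorithm begins with a finite search that depends on the degrees only.

\section{Code construction and its representations\label{sec:rep}}

\subsection{Bipartite graph representation}

Let $Q$ be the smallest odd power of $2$ with $Q\ge(cd)^{2/3}$, and let
$q=\sqrt{2Q}$, which is again a power of $2$. The assumptions on $c$ and $d$
give
\begin{equation}
32\le Q\le cd,\qquad c,d\le Q,\qquad cd/Q\le q<\sqrt8\,(cd)^{1/3}.
\label{par}
\end{equation}
Let $\F$ be the field with $Q$ elements. All algebra below is in characteristic
$2$, so signs play no role. For $b\in\F$ define the \emph{direction}
\begin{equation}
\bfa(b)=\bigl(1,\;b,\;b^q,\;b^{q+1},\;b^{q/2},\;b^{q/2+1}\bigr)\in\F^6,
\label{dir}
\end{equation}
with coordinates numbered from $0$ to $5$.

The code depends on labels $x_{ij},y_{ij}\in\F$, where $i=1,\dots,d$ and
$j=1,\dots,c$. By the degree of a vector of polynomials we mean the largest
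degree of an entry. We call the labels \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] For each $i$ the labels $x_{i1},\dots,x_{ic}$ are distinct. For each
$j$ the labels $y_{1j},\dots,y_{dj}$ are distinct.
\item[(G2)] For each $i$, each $b\in\F$ and each non-zero $\Lambda\in\F[x]^6$ of
degree at most $3q$, at most $\Delta$ indices $j$ satisfy
\begin{equation}
\Lambda(x_{ij})\cdot\bfa(b+y_{ij}+y_{i'j})=0\quad\text{for some }i'\ne i.
\label{hit}
\end{equation}
\item[(G3)] Condition (G2) also holds with $x$ and $y$ exchanged, and the two
indices exchanged.
\end{itemize}

\begin{lemma}\label{lem:labels}
Generic labels exist.
\end{lemma}

The proof is in appendix \ref{sec:appA}. We fix one generic choice and use it
for all $n$. Put
\[
E_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
E_-=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
J(x)=xE_++x^qE_- .
\]
The map $J$ is additive, and $J(x)^2$ is $x^{q+1}$ times the identity. Let $\cA$
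be the algebra of $8\times8$ matrices over $\F[t]/(t^n)$, written in terms of
threefold tensor products of $2\times2$ matrices. Define
\begin{equation}
\alpha(x)=1+t\,E_+\ot J(x)\ot1,\qquad
\beta(y)=1+t\,E_-\ot1\ot J(y). \label{gen}
\end{equation}
Since $E_\pm^2=0$, we have $\alpha(x+x')=\alpha(x)\alpha(x')$ and
$\alpha(x)^2=1$, and likewise for $\beta$. These identities also hold when the
arguments are polynomials in further indeterminates, which always commute with
$\cA$. Let $G$ be the finite group generated by all $\alpha(x)$ and $\beta(y)$
with $x,y\in\F$.

Take the pairs $(i,g)$ as bits and the pairs $(j,g')$ as checks, where
$g,g'\in G$, and link them when
\begin{equation}
g\,\alpha(x_{ij})=g'\,\beta(y_{ij}). \label{link}
\end{equation}
Each bit has exactly one check for every $j$, and each check has exactly one bit
for every $i$. \emph{Our graph is the connected component of the bit $(1,1)$.}
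We write $N=N_n$ for its number of bits.

\subsection{Code length and loop length}

The coefficient of $t^r$ in an element of $G$ lies in the space $\cB_r$ spanned
by the products of $r$ matrices taken from $E_+\ot E_\pm\ot1$ and
$E_-\ot1\ot E_\pm$. In a non-zero product, $E_+$ and $E_-$ alternate in each
tensor factor. The product is then fixed by the first sign in each factor, so
$\dim\cB_r\le8$. Therefore
\begin{equation}
N\le d\,Q^{8(n-1)}\le(cd)^{8n}. \label{size}
\end{equation}
Reduction modulo $t^n$ is a covering map from the graph for $n+1$ onto the graph
for $n$. Its fibres have at most $|\cB_n|\le Q^8$ elements, which gives
$N_n\le N_{n+1}\le(cd)^8N_n$.

Consider a loop whose bits and checks have first coordinates
$i_1,j_1,i_2,j_2,\dots,i_\ell,j_\ell$, read cyclically. Then $i_s\ne i_{s+1}$
and $j_s\ne j_{s+1}$. Following (\ref{link}) around the loop gives
\[
\prod_{s=1}^{\ell}\beta(y_{i_sj_s}+y_{i_{s+1}j_s})\,
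\alpha(x_{i_{s+1}j_s}+x_{i_{s+1}j_{s+1}})=1 .
\]
All arguments are non-zero by (G1). Before reduction modulo $t^n$, the
coefficient of $t^{2\ell}$ on the left is thus the tensor product of
$(E_-E_+)^\ell\ne0$ with two invertible matrices. It follows that $2\ell\ge n$.
Together with (\ref{size}) this proves part (a). Together with (\ref{moore}) it
shows that $n=\cO(\log N)$, and in particular that $N_n\to\infty$.

\subsection{Line representation}

For $b\in\F$ put $\alpha_b(x)=\beta(b)\alpha(x)\beta(b)$. For a $2\times2$
matrix $X$ write
\begin{align*}
B_0(X)&=t\,E_+\ot X\ot1, & B_1(X)&=t^2\,1\ot X\ot E_+,\\
B_2(X)&=t^2\,1\ot X\ot E_-, & B_3(X)&=t^3\,E_-\ot X\ot1 .
\end{align*}
From $E_+E_-+E_-E_+=1$ and $E_-E_+E_-=E_-$ we obtain
\begin{equation}
\beta(b)B_0(X)\beta(b)=B_0(X)+bB_1(X)+b^qB_2(X)+b^{q+1}B_3(X). \label{conj}
\end{equation}
For $z=(z_0,\dots,z_5)$ define
\begin{align*}
U(z)&=1+z_0B_0(E_+)+z_1B_1(E_+)+z_2B_2(E_+)+z_3B_3(E_+),\\
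V(z)&=1+z_0^qB_0(E_-)+z_4^qB_1(E_-)+z_1^qB_2(E_-)+z_5^qB_3(E_-).
\end{align*}
The middle tensor factors square to zero, so
\begin{equation}
U(z+z')=U(z)U(z'),\qquad V(z+z')=V(z)V(z'). \label{add}
\end{equation}
Since $(b^{q/2})^q=b^Q=b$, equations (\ref{dir}) and (\ref{conj}) give
\[
U(x\bfa(b))=\beta(b)\bigl(1+xB_0(E_+)\bigr)\beta(b),\qquad
V(x\bfa(b))=\beta(b)\bigl(1+x^qB_0(E_-)\bigr)\beta(b).
\]
The product of $B_0(E_+)$ and $B_0(E_-)$ vanishes in either order. Hence, as
polynomials in $x$,
\begin{equation}
\alpha_b(x)=U(x\bfa(b))\,V(x\bfa(b))=V(x\bfa(b))\,U(x\bfa(b)). \label{split}
\end{equation}

Reduction modulo $t^2$ shows that there is a homomorphism $\chi:G\to(\F,+)$ with
$\chi(\alpha(x))=0$ and $\chi(\beta(y))=y$. We give a check $e=(j,g')$ the
\emph{position} $\gamma_e=g'\beta(\chi(g'))$. We give a bit $v=(i,g)$ the
\emph{origin} $\gamma_v=g\beta(\chi(g))$ and the \emph{slope} $b_v=\chi(g)$. If
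$v$ and $e$ are linked, then $\chi(g')=b_v+y_{ij}$ by (\ref{link}), and so
\begin{equation}
\gamma_e=\gamma_v\,\alpha_{b_v}(x_{ij}). \label{inc}
\end{equation}
A bit is thus a line $x\mapsto\gamma_v\alpha_{b_v}(x)$, and its checks are $c$
points on that line. If $v'=(i',g'')$ is another bit of the check $e$, then
$i'\ne i$ and
\begin{equation}
b_{v'}=b_v+y_{ij}+y_{i'j}\ne b_v. \label{slope}
\end{equation}
Let $Z$ be the set of positions of the checks in our graph. A check $(j,g')$ is
determined by its position together with $j$ and $\chi(g')$. Therefore
\begin{equation}
|Z|\ge\frac{L}{cQ}=\frac{2N}{dq^2}. \label{Zsize}
\end{equation}

\section{Diagrammatic evaluation of the expansion\label{sec:dia}}

\subsection{Power series along a line}

Write $z^Q=(z_0^Q,\dots,z_5^Q)$ and $M(z)=V(z)U(z)$. Since $M(0)=1$, the limit
\begin{equation}
W(z)=\lim_{h\to\infty}M(z^{Q^{h-1}})\cdots M(z^Q)\,M(z) \label{W}
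\end{equation}
exists in the ring $\cA[[z]]$ of formal power series, and $W(0)=1$. We use $W$
to describe the surroundings of a check. To describe those of a bit of slope
$b$, we introduce five transverse variables $\ep=(0,\ep_1,\dots,\ep_5)$ and put
\[
z_b(x,\ep)=(x+x^Q)\,\bfa(b)+\ep .
\]
Note that $z_b(x_0+\xi,\ep)=z_b(\xi,\ep)$ for $x_0\in\F$, and that
$z_b(x,\ep)^Q=z_b(x^Q,\ep^Q)$. The next lemma says that the copies of $W$ at the
points of a line fit together into one series, whose degree in $x$ grows slowly.

\begin{lemma}\label{lem:series}
For every $b\in\F$ there is a series $W_b\in\cA[x][[\ep]]$ such that
\begin{enumerate}
\item[(i)] its part of degree $r$ in $\ep$ has degree at most $q+2qr$ in $x$;
\item[(ii)] $W_b(x_0+\xi,\ep)=\alpha_b(x_0)\,W(z_b(\xi,\ep))$ in
$\cA[[\xi,\ep]]$, for every $x_0\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bfa=\bfa(b)$, and define
\[
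\Phi(x,\ep)=\alpha_b(x^Q)\,M(z_b(x,\ep))\,\alpha_b(x).
\]
By (\ref{add}) and (\ref{split}),
$M(z_b(x,\ep))=V(\ep)\,\alpha_b(x^Q)\,\alpha_b(x)\,U(\ep)$. When $V(\ep)$ is
conjugated by $\alpha_b(x^Q)$, the factor $V(x^Q\bfa)$ in (\ref{split}) commutes
with it and cancels. The same happens to $U(x\bfa)$ when $U(\ep)$ is conjugated
by $\alpha_b(x)$. This leaves
\begin{equation}
\Phi(x,\ep)=\bigl[U(x^Q\bfa)\,V(\ep)\,U(x^Q\bfa)\bigr]\,
\bigl[V(x\bfa)\,U(\ep)\,V(x\bfa)\bigr]. \label{Phi}
\end{equation}
The first bracket is $1$ plus terms of degree $q$ in $\ep$ and at most $2Q=q^2$
in $x$. The second is $1$ plus terms of degree $1$ in $\ep$ and at most $2q$ in
$x$. So in every monomial of $\Phi$ the degree in $x$ is at most $2q$ times the
degree in $\ep$. This property is preserved by products and by the substitution
$(x,\ep)\mapsto(x^Q,\ep^Q)$. As $\Phi(x,0)=1$, the limit
\[
W_b(x,\ep)=\lim_{h\to\infty}
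\Phi(x^{Q^{h-1}},\ep^{Q^{h-1}})\cdots\Phi(x^Q,\ep^Q)\,\Phi(x,\ep)\,\alpha_b(x)
\]
exists in $\cA[x][[\ep]]$. It satisfies (i), because $\alpha_b(x)$ has degree at
most $q$.

Since $\alpha_b^2=1$, the $h$-th product telescopes to
\[
\alpha_b(x^{Q^h})\,M(z^{Q^{h-1}})\cdots M(z),\qquad z=z_b(x,\ep).
\]
For $x=x_0+\xi$ we have $z=z_b(\xi,\ep)$, and
$\alpha_b(x^{Q^h})=\alpha_b(x_0+\xi^{Q^h})$ tends to $\alpha_b(x_0)$. This gives
(ii).
\end{proof}

\subsection{Power counting for a small diagram}

From now on let $S$ be a non-empty set of bits with
\begin{equation}
|S|<\frac{N}{9dq^9}. \label{small}
\end{equation}
We will find a bit of $S$ that shares at most $\Delta$ of its checks with the
rest of $S$.

Regard $\cA$ as a finite-dimensional vector space over $\F$. For each
$\gamma\in Z$ choose a polynomial $\pi_\gamma$ in the coordinates of $\cA$, with
coefficients in $\F$, that equals $1$ at $\gamma$ and $0$ at the other points of
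$Z$. Let $D$ be an integer at least as large as the degree of every
$\pi_\gamma$. We will let $D\to\infty$ with the graph held fixed. For unknown
polynomials $P_\gamma\in\F[z_0,\dots,z_5]$ of degree at most $D$, put
\[
F(X,z)=\sum_{\gamma\in Z}\pi_\gamma(X)\,P_\gamma(z).
\]
To every check $e$ and every bit $v$ of the graph we attach a series,
\begin{align*}
f_e(z)&=F\bigl(\gamma_eW(z),\,z\bigr)\in\F[[z]],\\
f_v(x,\ep)&=F\bigl(\gamma_vW_{b_v}(x,\ep),\,z_{b_v}(x,\ep)\bigr)
\in\F[x][[\ep]].
\end{align*}
These series depend linearly on the coefficients of the $P_\gamma$. If
$v=(i,g)$ is linked to $e=(j,g')$, then (\ref{inc}) and Lemma
\ref{lem:series}(ii) give
\begin{equation}
f_v(x_{ij}+\xi,\ep)=f_e\bigl((\xi+\xi^Q)\,\bfa(b_v)+\ep\bigr). \label{glue}
\end{equation}
The substitution on the right has an invertible linear part, since the zeroth
coordinate of $\bfa(b_v)$ is $1$. It is therefore an isomorphism from $\F[[z]]$
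to $\F[[\xi,\ep]]$.

\begin{lemma}\label{lem:nonzero}
If the $P_\gamma$ are not all zero, then $f_v\ne0$ for every bit $v$.
\end{lemma}

\begin{proof}
By (\ref{glue}), the series at the two ends of a link vanish together. The graph
is connected, so if one $f_v$ is zero then every $f_e$ is zero. This means that
$\sum_{\gamma\in Z}\pi_\gamma(\gamma'W(z))P_\gamma(z)=0$ for all $\gamma'\in Z$.
The matrix of this linear system equals the identity at $z=0$, so it is
invertible over $\F[[z]]$. Hence all $P_\gamma$ are zero.
\end{proof}

Put $\nu_0=qD$. By Lemma \ref{lem:series}(i), the part of $f_v$ of degree $r$ in
$\ep$ has degree in $x$ at most
\begin{equation}
qD+QD+2qr\le q\nu_0+2qr. \label{deg}
\end{equation}
We require that, for every $v\in S$, all terms of $f_v$ of degree less than
$\nu_0$ in $\ep$ vanish. By (\ref{deg}), the number of homogeneous linear
conditions that this imposes is at most
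\[
|S|\cdot3q\nu_0\binom{\nu_0+4}{5}=(1+o(1))\,|S|\,\frac{q^7D^6}{40}
\qquad(D\to\infty).
\]
The number of unknown coefficients is
\[
|Z|\binom{D+6}{6}=(1+o(1))\,|Z|\,\frac{D^6}{720}.
\]
By (\ref{Zsize}) and (\ref{small}) we have $18q^7|S|<|Z|$. For large $D$ there
is thus a solution in which the $P_\gamma$ are not all zero, and we fix one.

\subsection{The bit of lowest order}

By Lemma \ref{lem:nonzero}, each $f_v$ has a finite order of vanishing in $\ep$.
Let $v=(i,g)$ be a bit of $S$ for which this order is smallest, and call the
order $\nu$. Then $\nu\ge\nu_0$. Let $\phi(x,\ep)\ne0$ be the part of $f_v$ of
degree $\nu$ in $\ep$. By (\ref{deg}),
\begin{equation}
\deg_x\phi\le3q\nu. \label{degphi}
\end{equation}

Write $b=b_v$. Let $\cJ$ be the set of $j$ for which the $j$-th check of $v$ is
shared with another bit of $S$. We must show that $|\cJ|\le\Delta$, and we may
assume that $\cJ$ is not empty. For each $j\in\cJ$ choose such another bit, let
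$b_j$ be its slope, and put
\[
\bfu_j=\bfa(b_j)+\bfa(b).
\]
This vector is non-zero by (\ref{slope}). Its zeroth coordinate vanishes, so it
lies in the five-dimensional space of $\ep$. Choose linear coordinates
$(\eta,\zeta)=(\eta,\zeta_1,\dots,\zeta_4)$ on that space in which $\bfu_j$ is
the point $\eta=1$, $\zeta=0$. We claim that, in these coordinates,
\begin{equation}
\text{the coefficient of $\eta^\mu\zeta^\bfm$ in $\phi$ is divisible by
$(x+x_{ij})^\mu$.} \label{div}
\end{equation}

To see this, let $e$ be the shared check. Write $z=s\,\bfa(b)+\ep$, so that
$(s,\eta,\zeta)$ are linear coordinates for $z$. The line spanned by $\bfa(b)$
is defined by the ideal $(\eta,\zeta)$. The line spanned by $\bfa(b_j)$ is
defined by the ideal $(s+\eta,\zeta)$. Both bits have order at least $\nu$ in
their transverse variables. Applying (\ref{glue}) to each of them gives
\[
f_e\in(\eta,\zeta)^\nu\cap(s+\eta,\zeta)^\nu .
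\]
Expand $f_e$ in the coordinates $(s+\eta,\eta,\zeta)$. Every monomial
$(s+\eta)^{\mu'}\eta^\mu\zeta^\bfm$ that occurs satisfies
\[
\mu+|\bfm|\ge\nu,\qquad\mu'+|\bfm|\ge\nu .
\]
Now collect the part of degree $\nu$ in $(\eta,\zeta)$, with $s$ as the
remaining variable. Only the monomials with $\mu+|\bfm|=\nu$ contribute to it.
Each of them contributes $s^{\mu'}\eta^\mu\zeta^\bfm$, and has $\mu'\ge\mu$. By
(\ref{glue}), setting $s=\xi+\xi^Q$ turns this part into
$\phi(x_{ij}+\xi,\ep)$. This proves (\ref{div}).

The following lemma, proved in appendix \ref{sec:appB}, replaces the form $\phi$
by a linear one.

\begin{lemma}\label{lem:linear}
Let $\cJ$ be a non-empty finite set. For $j\in\cJ$ let $x_j\in\F$ be distinct
and let $\bfu_j\in\F^5$ be non-zero. Let $\phi\ne0$ be a form of degree
$\nu\ge1$ in five variables, with coefficients in $\F[x]$. Suppose that for each
$j$ there are linear coordinates $(\eta,\zeta)$ over $\F$, with $\bfu_j=(1,0)$,
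in which the coefficient of every $\eta^\mu\zeta^\bfm$ in $\phi$ is divisible by
$(x+x_j)^\mu$. Then there is a non-zero $\lambda\in\F[x]^5$ of degree at most
$(\deg_x\phi)/\nu$ such that $\lambda(x_j)\cdot\bfu_j=0$ for all $j\in\cJ$.
\end{lemma}

The points $x_j=x_{ij}$ are distinct by (G1), so the lemma applies. By
(\ref{degphi}), the resulting $\lambda$ has degree at most $3q$. Extend it to
$\Lambda\in\F[x]^6$ by choosing the zeroth entry so that
$\Lambda\cdot\bfa(b)=0$. This does not raise the degree, and
\[
\Lambda(x_{ij})\cdot\bfa(b_j)=\lambda(x_{ij})\cdot\bfu_j=0
\qquad\text{for all }j\in\cJ .
\]
By (\ref{slope}), every $j\in\cJ$ therefore satisfies (\ref{hit}). Condition
(G2) gives $|\cJ|\le\Delta$, so $S$ is not $\Delta$-dangerous.

By (\ref{par}) we have $9dq^9<2^{17}c^3d^4$, so (\ref{small}) holds whenever
$|S|\le\delta N$. With (\ref{peel}), this proves part (b) of Theorem \ref{thm}.

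For part (c), consider the automorphism of $\cA$ that conjugates the first
tensor factor by $E_++E_-$ and exchanges the other two factors. It interchanges
$\alpha(x)$ and $\beta(x)$. By (\ref{link}), our graph with bits and checks
exchanged is thus a component of the same construction, with $c$ and $d$
exchanged and with labels $x'_{ji}=y_{ij}$, $y'_{ji}=x_{ij}$. These labels
satisfy (G1), and they satisfy (G2) because of (G3). The argument from
(\ref{small}) to $|\cJ|\le\Delta$ applies to any component and does not use
$c\le d$. It excludes $\Delta$-dangerous sets of fewer than $L/(9cq^9)$ checks,
and this number exceeds $\delta L$. This proves part (c).

\medskip\noindent
Three remarks on the argument and its sources are in order:\newline
- The growth rate in Lemma \ref{lem:series} is what makes the proof work. A line
has $Q$ points, but the degree of the series grows only by $\cO(\sqrt Q)$ per
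transverse order. The saving comes from the power $x^q$ in $J$, through the two
brackets of (\ref{Phi}). The choice $Q\approx(cd)^{2/3}$ balances $\sqrt Q$
against the $\cO(cd/Q)$ accidental solutions of (\ref{hit}).\newline
- The use of an auxiliary polynomial with zeros of high order goes back to
Stepanov \cite{St}, and is known in combinatorics as the method of
multiplicities \cite{DKSS}. The series $W$ solves Lang's equation
$W(z)=W(z^Q)M(z)$ \cite{La}. Our count is modelled on the principle that a curve
with positive normal bundle controls the covers of the ambient variety and the
formal functions along the curve \cite{No,Bo}. That attaching further curves
makes a normal bundle more positive is familiar from \cite{GHS}. The power $x^q$
was suggested by the configuration of supersingular curves on Hilbert modular
surfaces \cite{BG}. None of these results is used in the proof.\newline
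- Bounding the girth by reducing a free product of matrix groups is Margulis'
method \cite{Ma}. Graphs whose vertices are cosets viewed as lines also underlie
the codes of \cite{DLZ,KoT}, where polynomials serve to define local codes.

\section{Algorithm and error probability\label{sec:alg}}

\subsection{Generating the code}

The graph is produced in three steps:
\begin{enumerate}
\item Run through all arrays of labels in a fixed order, and keep the first that
satisfies (G1)--(G3). This is a finite computation that does not involve $n$.
\item Starting from the bit $(1,1)$, explore the graph by breadth-first search,
using (\ref{link}) to compute neighbours.
\item Number the bits and checks as they are found, storing them in a prefix
tree, and output the links.
\end{enumerate}
An element of $G$ consists of $64n$ field elements. Multiplying it by
$\alpha(x)$ or $\beta(y)$, or looking it up, takes $\cO(n)$ operations. There
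are $cN$ links and $n=\cO(\log N)$, so the total is $\cO(N\log N)$. This
completes the proof of Theorem \ref{thm}.

\subsection{Decoding the code}

Consider the binary symmetric channel with flip rate $p$. Let $p_{BP}(c,d)$ be
the belief propagation threshold \cite{RU}. For $p<p_{BP}(c,d)$, the bit error
probability of belief propagation on the $(c,d)$-regular tree tends to zero with
the number of rounds.

\begin{corollary}
Fix a rational $R\in(0,1)$, and let $c$ be sufficiently large and such that
$d=c/(1-R)$ is an integer. The codes of Theorem \ref{thm} then have rate at
least $R$, logarithmic girth, and minimum distance greater than $\delta N$. For
every $p<p_{BP}(c,d)$ they have a linear time decoder whose block error
probability is at most $\exp(-\kappa N)$ for all large $N$, where
$\kappa=\kappa(c,d,p)>0$.
\end{corollary}

\begin{proof}
For large $c$ we have $d\le c^2$ and $\Delta<c/4$. A non-zero codeword is then
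$\Delta$-dangerous, which gives the distance. Moreover, every non-empty set $S$
of at most $\delta N$ bits has more than $\frac34c|S|$ neighbours. Under this
condition the bit flipping decoder of \cite{SS} corrects any $\delta N/3$ errors
in linear time, once $N$ is large.

We combine the two decoders in the usual way \cite{BM}. Fix a number of rounds
of belief propagation after which the error probability on the tree is below
$\delta/6$. By part (a), for large $N$ the expected number of wrong bits after
these rounds is below $\delta N/6$. Each noise bit influences a bounded number
of decisions. By the bounded differences inequality, more than $\delta N/3$ bits
are wrong with probability at most $\exp(-\kappa N)$. Otherwise bit flipping
finishes the decoding.
\end{proof}

\section{Summary\label{sec:con}}

We have constructed regular LDPC codes from which short loops and small
dangerous diagrams are both absent, for any rational design rate and
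sufficiently large fixed degrees. The loop length is optimal up to a constant
factor, diagrams are excluded up to a linear size, and the expansion is lossless
on both sides. The construction is deterministic, so there is no exceptional
fraction of poor codes and no polynomial term in the error probability below the
belief propagation threshold.

The result is asymptotic. At rate $1/2$ our bound gives $\Delta<c$ only when $c$
exceeds a value between $10^{11}$ and $10^{12}$. The guaranteed relative
distance $\delta$ is much smaller than that of Gallager's typical codes, and
only the lengths $N_n$ are produced. The proof says nothing about small degrees
such as $(c,d)=(3,6)$, and it does not reach the expansion $c-1-o(1)$ of very
small sets in random graphs.

\appendix

\section{Choice of the labels\label{sec:appA}}

\subsubsection{Directions in a hyperplane}

We first show that, for every non-zero $\Lambda\in\F^6$,
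\begin{equation}
\#\{b\in\F:\ \Lambda\cdot\bfa(b)=0\}\le6. \label{six}
\end{equation}
This is where we need $Q$ to be an odd power of $2$. As in the Suzuki groups
\cite{Su}, the automorphism $w\mapsto w^q$ of $\F$, applied twice, gives
$w\mapsto w^2$.

Substitute $b=w^q$, which permutes $\F$. Then
$\bfa(b)=(1,w^q,w^2,w^{q+2},w,w^{q+1})$, and the equation becomes
\[
p_0(w)+w^qp_1(w)=0,
\]
where $p_0$ and $p_1$ have degree at most $2$ and are not both zero. If $p_1=0$
there are at most two solutions. Otherwise let $\rho=p_0/p_1$ have degree
$r\le2$ as a rational function, with $r=0$ if it is constant. The polynomials
$p_0$ and $p_1$ have at most $2-r$ common roots. Every other solution has
$p_1(w)\ne0$ and $w^q=\rho(w)$. Raising this to the power $q$ gives
\[
w^2=\tilde\rho(\rho(w)),
\]
where $\tilde\rho$ is obtained by raising the coefficients of $\rho$ to the
power $q$. The right-hand side is a rational function of degree $r^2$, and
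$r^2\ne2$. The equation is therefore not an identity, and has at most $r^2+2$
solutions. The total is at most $r^2-r+4\le6$, which proves (\ref{six}).

\subsubsection{Proof of Lemma \ref{lem:labels}}

For each $i$ choose $(x_{i1},\dots,x_{ic})$ uniformly among the sequences of
distinct elements of $\F$. For each $j$ choose $(y_{1j},\dots,y_{dj})$ in the
same way. Make all these choices independently. They are possible because
$c,d\le Q$, and they ensure (G1).

Condition on the $x_{ij}$, and fix $i$, $b$ and $\Lambda$ as in (G2). The vector
$\Lambda(x_{ij})$ is zero for at most $3q$ indices $j$. Consider any other $j$.
For $i'\ne i$ the sum $y_{ij}+y_{i'j}$ is uniform on $\F\setminus\{0\}$. By
(\ref{six}), the event (\ref{hit}) thus has probability at most
$6(d-1)/(Q-1)\le6d/Q$. These events are independent for different $j$. Put
$k=21q\log_2Q$. By (\ref{par}), the probability that at least $k$ of them occur
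is at most
\[
\binom{c}{k}\Bigl(\frac{6d}{Q}\Bigr)^k
\le\Bigl(\frac{18\,cd}{Qk}\Bigr)^k\le2^{-k}=Q^{-21q}.
\]
If fewer than $k$ occur, the number of $j$ satisfying (\ref{hit}) is at most
\[
k+3q\le22q\log_2Q\le\Delta .
\]
There are at most $d\cdot Q\cdot Q^{6(3q+1)}\le Q^{18q+8}$ triples
$(i,b,\Lambda)$. Since $q\ge8$, condition (G2) fails with probability at most
$Q^{8-3q}<1/2$. The same estimate holds for (G3). All three conditions therefore
hold together with positive probability. \qed

\section{Reduction to a linear form\label{sec:appB}}

We prove Lemma \ref{lem:linear}. Regard the elements of $\F[x]^5$ as linear
forms in the five variables, and let
\[
\cM=\{\lambda\in\F[x]^5:\ \lambda(x_j)\cdot\bfu_j=0\text{ for all }j\in\cJ\},
\qquad \Pi=\prod_{j\in\cJ}(x+x_j).
\]
The $\F[x]$-module $\cM$ contains $\Pi\,\F[x]^5$, so it is free of rank $5$.
Choose a basis $\lambda_1,\dots,\lambda_5$ whose degrees $r_1,\dots,r_5$ have
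the smallest possible sum. This is a minimal basis in the sense of \cite{Fo}.
Its five leading coefficient vectors are linearly independent over $\F$. Indeed,
a relation among them would let us lower the degree of the highest basis element
involved, by adding multiples of the others.

Write $\lambda^\bfm=\lambda_1^{m_1}\cdots\lambda_5^{m_5}$. There is a unique
expansion
\[
\phi=\sum_{|\bfm|=\nu}C_\bfm(x)\,\lambda^\bfm,\qquad C_\bfm\in\F(x).
\]
We show that the $C_\bfm$ are polynomials. Fix $j$ and put
$\Pi_j=\Pi/(x+x_j)$. By assumption, $\phi$ is a form of degree $\nu$ in
$(x+x_j)\eta,\zeta_1,\dots,\zeta_4$ with coefficients in $\F[x]$. Each of these
five linear forms lies in $\cM$ after multiplication by $\Pi_j$. Hence
$\Pi_j^\nu\phi$ is a form in $\lambda_1,\dots,\lambda_5$ with coefficients in
$\F[x]$, that is, $\Pi_j^\nu C_\bfm\in\F[x]$. The polynomials $\Pi_j$ have no
common factor, so $C_\bfm\in\F[x]$.

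The leading coefficient in $x$ of $\lambda^\bfm$ is the corresponding monomial
in five independent linear forms. Distinct such monomials are linearly
independent over $\F$, so the terms of highest degree in the expansion cannot
cancel. Therefore
\[
\deg_x\phi=\max_{\bfm:\,C_\bfm\ne0}\Bigl(\deg C_\bfm+\sum_{s=1}^5m_sr_s\Bigr)
\ge\nu\min_s r_s .
\]
A basis element of smallest degree is the required $\lambda$. \qed

\end{document}
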